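# Stochastic Zeroth-Order Optimisation and the Gaussian Width of the Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an $\alpha$-strongly convex average of smooth functions on $\mathbb R^d$ whose gradients have variance at most $\sigma^2$. Zeroth-order SGD and its accelerated versions reach accuracy $\epsilon$ with a leading cost of $d\sigma^2/(\alpha\epsilon)$ function values. Under the same assumptions we obtain an expected leading cost of order $(\sigma^2+w^2)/(\alpha\epsilon)$, where $w$ is the Gaussian width of the law of the gradient noise at the optimum. One always has $w^2\le d\sigma^2$, and $w^2$ can be $\mathcal O(\sigma^2\log d)$ even for isotropic noise.

The remaining terms are logarithmic in $1/\epsilon$, apart from a one-time cost for learning the noise. This cost is at most $e^{\mathcal O(d\log 2d)}$ without prior information, and it is polynomial for structured classes. For noise that is $s$-sparse in an unknown orthonormal basis, it is $\mathcal O(d^2\log 2d)$ and the leading cost is $\mathcal O(s\sigma^2\log(2d)/(\alpha\epsilon))$. Near every finitely supported noise law, we show that the term $w^2/(\alpha\epsilon)$ is necessary up to a factor $\mathcal O(\log 2d)$, in the limit of many components and then of high accuracy.

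The method uses exact values, may evaluate one component several times, and knows the usual problem constants. We count function values only and do not bound computation.

**Keywords:** zeroth-order optimisation, strongly convex function, variance reduction, Gaussian width, query complexity

## Introduction

A zeroth-order method sees a gradient through one direction at a time, and it usually pays a factor of the dimension for this. Theorem 7 of Ajalloeian (2019) quantifies the loss for smooth and strongly convex finite sums. Apart from a smoothing term and the initial distance, the error of `ZO_SGD` after $T$ steps is
$$\mathcal O\Big(\frac{d\sigma^2}{\alpha T}+\frac{\alpha d^2\kappa^2}{T^2}\Big),$$
where $\kappa$ is the condition number. Acceleration improves the second term and leaves the first unchanged (Dvurechensky et al. (2021)). The first term cannot be improved for all problems at once, so we ask what it should be for a given distribution of the noise.

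We show that the relevant quantity is the largest correlation $w$ that the noise can have with a standard Gaussian vector. Our gradient estimator reconstructs each sampled gradient at increasing precision, using a dictionary of candidate noise models, and stops at a random time. A reconstruction that goes badly is used to improve the weights of the dictionary. As a result, the price of finding a good model is paid once in the whole run.

The resulting method satisfies the accelerated bound $\mathcal O(d\sqrt\kappa\log(2\Delta/\epsilon)+d\sigma^2/(\alpha\epsilon))$ on every run, where $\Delta$ bounds the initial gap. In expectation it replaces $d\sigma^2$ by $\sigma^2+w^2$, at the price of terms logarithmic in $1/\epsilon$ and of the learning cost. Our bound on that cost is exponentially large in $d$ if nothing is known about the noise. None of these bounds depends on the number of components.

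Chapter 1 gives the setting and the definitions. Chapter 2 reviews earlier work, builds the oracle and proves the main result, Theorem 5. Chapter 3 proves the asymptotic lower bound. Appendix A contains two auxiliary proofs.

# Chapter 1. Optimisation and Gradient Noise

## 1.1 Convex optimisation

We minimise
$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\mathbb R^d.\tag{1.1}$$
One evaluation returns the exact value $f_i(x)$ for a chosen pair $(i,x)$. The gradient noise is $\xi_i(x)=\nabla f_i(x)-\nabla f(x)$. We keep the hypotheses of Ajalloeian (2019, Theorem 7).

**Assumption 1.** *Each $\nabla f_i$ is $L$-Lipschitz, $f$ is $\alpha$-strongly convex, and $\mathbb E_i\|\xi_i(x)\|^2\le\sigma^2$ for all $x$, where $\sigma>0$ and $i$ is uniform.*

Let $x^*$ be the minimiser, $f^*=f(x^*)$ and $\kappa=L/\alpha$. The algorithm is given $L,\alpha,\sigma$, a point $x_0$ and a number $\Delta\ge f(x_0)-f^*$.

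## 1.2 Notations and definitions

We write $P_x$ for the law of $\xi_i(x)$ and put $P_*=P_{x^*}$. The closed Euclidean ball is $B(z,r)$, and $W_1,W_2$ are the Wasserstein distances. The letter $C$ and the symbol $\lesssim$ refer to absolute constants.

**Definition 1.** *(Gaussian width of a law) For a law $P$ on $\mathbb R^d$ with finite second moment,*
$$w(P)=\sup\mathbb E\langle X,G\rangle,\tag{1.2}$$
*where the supremum is over all couplings of $X\sim P$ and $G\sim\mathcal N(0,I)$.*

Suppose that $P$ is centred with covariance $\Sigma$ and $\operatorname{tr}\Sigma\le\sigma^2$. Cauchy–Schwarz in an eigenbasis gives
$$w(P)\le\operatorname{tr}\Sigma^{1/2}\le\sigma\sqrt d.$$
The width can be much smaller than the covariance suggests. If $P$ is supported on $N$ vectors of norm $\sigma$, then $w(P)\le\sigma\sqrt{2\log N}$, even when $\Sigma=\sigma^2I/d$.

Throughout, $m_l=2^{l+2}$ for $l\ge0$, and $\ell$ is the first index with $m_\ell\ge d$.

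**Definition 2.** *(Models) A model is a probability measure $\pi$ on $\mathbb R^d$. We define*
$$r_l(z)=\min\{r\ge0:\pi(B(z,r))\ge e^{-m_l}\},\qquad J_\pi(z)=\sum_{l<\ell}\sqrt{m_l}\,r_l(z),\tag{1.3}$$
*and $J_\pi(P)=\mathbb E_{X\sim P}J_\pi(X)$. A dictionary is a finite or countable family of models $\pi_k$ with positive weights $\nu_k$ that sum to one.*

Thus $J_\pi(P)$ is small when $\pi$ puts enough mass near typical samples of $P$. The next lemma relates it to the width and is proved in Appendix A.

**Lemma 1.** *Let $\pi$ be a model.*

*(a) The function $z\mapsto J_\pi(z)$ is $4\sqrt d$-Lipschitz.*

*(b) If $\pi$ has a finite second moment, then $J_\pi(\pi)\le21\,w(\pi)$.*

*(c) If $P$ and $\pi$ have second moments at most $\sigma^2$, then $J_\pi(P)\le21\,w(P)+25\sqrt d\,W_1(P,\pi)+42\sigma$.*

# Chapter 2. Zeroth-order Optimisation Algorithms

After reviewing earlier work, we estimate the gradient of one component in Section 2.2 and the gradient of $f$ in Section 2.3. Section 2.4 gives the convergence analysis.

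## 2.1 Related work

Nesterov and Spokoiny (2017) analyse the Gaussian finite-difference oracle used by Ajalloeian (2019). Duchi et al. (2015) show that the dimension factor of two-point methods is unavoidable in the worst case. The closest guarantee to ours is that of Dvurechensky et al. (2021). In the Euclidean setting it is $d\sqrt\kappa\log(1/\epsilon)+d\sigma^2/(\alpha\epsilon)$, up to logarithmic factors. Their method evaluates each sample twice. Ours may use several directions for one component, as the population oracles of Ajalloeian (2019) do. Without noise, Dorn et al. (2026) prove a lower bound of order $d\min\{d,\sqrt\kappa\}$.

For convex components, Chen et al. (2020) and Zhang and Tang (2027) use variance reduction to obtain $\tilde{\mathcal O}(d(n+\sqrt{n\kappa})\log(1/\epsilon))$ evaluations. These bounds are preferable when $n$ is fixed and $\epsilon\to0$. Our bound, like the theorem it improves, is meant for large $n$.

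Other works exploit one particular structure. Wang et al. (2018) and Cai et al. (2022) use sparsity in a known basis, and Yue et al. (2023) use the Hessian spectrum. Chen et al. (2021) study how the law of the directions changes the asymptotic covariance of the iterates.

Several of our tools are borrowed. Recovering a vector from about as many measurements as its description length is a principle of compressed sensing (Jalali and Maleki (2016); Jalal et al. (2021)). Random truncation of a telescoping sum comes from McLeish (2011) and Rhee and Glynn (2015). Our accounting of the weights is a mistake bound in the style of Littlestone and Warmuth (1994). The outer loop is the method of Nesterov (2004), with growing batches as in Friedlander and Schmidt (2012).

The functional (1.2) goes back to Fernique. Lemma 1(b) is a fixed-law form of the majorising measure theorem (Talagrand (1987); Liu (2025)), and we claim no novelty for it. Our proof of it adapts the Gaussian channel argument of Zadik (2026). The lower bound combines the van Trees argument (Gill and Levit (1995)) with a comparison of Fisher and mutual information (Barnes and Özgür (2021)).

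## 2.2 Stochastic zeroth-order oracle

Fix an unknown vector $z\in\mathbb R^d$ and a known $\eta>0$. Suppose that we can read the coordinates of $z$, and that we can *probe* a direction $u$ to get a number $a(u)$ with
$$|a(u)-\langle z,u\rangle|\le\eta\|u\|.\tag{2.1}$$
Section 2.3 implements both operations with function values.

**Algorithm 1** (one vector). The inputs are a number $\lambda>0$ and the current weights $\nu$. Draw $U$ uniformly from $[0,1]$ and set $p_0=1$. For $l=0,\dots,\ell$, carry out round $l$ as long as $U\le p_l$.

Round $\ell$ reads all coordinates and sets $c_\ell=z$. A round $l<\ell$, with $m=m_l$, has four steps.

1. Probe independent standard Gaussian vectors $u_1,\dots,u_m$, and define
$$\tilde R(c)=\Big(\frac1m\sum_{j=1}^m\big(a(u_j)-\langle c,u_j\rangle\big)^2\Big)^{1/2}.$$
2. Let $\Pi(k,dc)=\nu_k\pi_k(dc)$, and keep the part of $\Pi$ of mass $e^{-3m}$ on which $\tilde R$ is smallest. Precisely, let $t$ be the least number with $\Pi(\tilde R\le t)\ge e^{-3m}$. Keep all of $\{\tilde R<t\}$ and the required fraction of $\{\tilde R=t\}$. Normalise the result to a probability measure $\Pi^+$, so that $\Pi^+\le e^{3m}\Pi$.
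3. Draw $c_l$ from the second marginal of $\Pi^+$. Replace $\nu$ by the average of $\nu$ and the first marginal of $\Pi^+$.
4. Probe three new independent standard Gaussian vectors $u'_1,u'_2,u'_3$, and set
$$\rho_l^2=\sum_{j=1}^3\big(|a(u'_j)-\langle c_l,u'_j\rangle|+\eta\|u'_j\|\big)^2,\qquad p_{l+1}=\min\Big\{p_l,\frac{\lambda\rho_l}{\sqrt{m_{l+1}}}\Big\}.$$

Return the new weights together with
$$\hat z=c_0+\sum_{l=1}^{\ell}\frac{\mathbf 1\{U\le p_l\}}{p_l}(c_l-c_{l-1}),\qquad S=\sum_{l=0}^{\ell}m_l\mathbf 1\{U\le p_l\}.\tag{2.2}$$

We have $4\le S\le8d$, and the number of probes and coordinate reads is at most $2S-1$. For the analysis, imagine that all rounds are carried out regardless of $U$. We call this the *complete run*. It is independent of $U$, and the actual run is an initial part of it. All $p_l$ are positive almost surely.

### 2.2.1 Upper bound on the variance

The variance is controlled by the cost, whatever the quality of the dictionary.

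**Lemma 2.** *We have $\mathbb E\hat z=z$ and $\mathbb E\|\hat z-z\|^2\le\mathbb ES/\lambda^2$.*

*Proof.* Put $e_l=z-c_l$ and $Z_l=\mathbf 1\{U\le p_l\}/p_l$. Since $Z_0=1$ and $e_\ell=0$, summation by parts gives
$$\hat z-z=\sum_{l<\ell}(Z_{l+1}-Z_l)e_l.$$
Given the complete run, $(Z_l)$ is a martingale whose increments have variances $1/p_{l+1}-1/p_l$. This gives unbiasedness. Such a variance is nonzero only if $p_{l+1}=\lambda\rho_l/\sqrt{m_{l+1}}$, and then $1/p_{l+1}=m_{l+1}p_{l+1}/(\lambda\rho_l)^2$. Hence
$$\mathbb E\|\hat z-z\|^2\le\frac1{\lambda^2}\sum_{l<\ell}\mathbb E\Big[\frac{\|e_l\|^2}{\rho_l^2}\,m_{l+1}p_{l+1}\Big].\tag{2.3}$$

Condition on the complete run before step 4 of round $l$. By (2.1), $\rho_l^2\ge\sum_j\langle e_l,u'_j\rangle^2$. So $\|e_l\|^2/\rho_l^2$ has conditional mean at most $\mathbb E[1/\chi_3^2]=1$. This ratio is a nonincreasing function of $\rho_l$, while $p_{l+1}$ is a nondecreasing one, so their conditional covariance is nonpositive. The sum in (2.3) is therefore at most $\sum_l\mathbb E[m_{l+1}p_{l+1}]\le\mathbb ES$. ∎

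### 2.2.2 Upper bound on the cost

Fix an index $k$. The *gain* $\Gamma$ of a call is the resulting increase of $\log\nu_k$. It may be negative. It is bounded, because a round multiplies $\nu_k$ by a factor between $1/2$ and $e^{3m}$.

**Lemma 3.** *For every $k$,*
$$\mathbb ES\le8+C\lambda\big(J_{\pi_k}(z)+d\eta\big)+4\,\mathbb E\Gamma.\tag{2.4}$$

*Proof.* Consider a round $l<\ell$ of the complete run, conditionally on the earlier rounds. Write $m=m_l$, and let $r=r_l(z)$ be the radius (1.3) for $\pi_k$. Let $\bar R$ be the mean of $\tilde R$ under $\pi_k$ conditioned on $B(z,r)$. Call the round *informative* if $t>2\bar R$.

In an informative round, Markov's inequality shows that at least half of the $\pi_k$-mass of $B(z,r)$ has $\tilde R<t$. Thus $\Pi^+$ gives index $k$ a mass of at least $\nu_ke^{2m}/2$, and $\log\nu_k$ increases by at least $2m-\log4\ge m$. In any other round it decreases by at most $\log2$.

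We next show that the other rounds reconstruct $z$ well. Define
$$R(c)^2=\frac1m\sum_j\langle z-c,u_j\rangle^2,\qquad\zeta^2=\frac{\eta^2}m\sum_j\|u_j\|^2,\qquad\Lambda(c)=\frac{\|z-c\|}{R(c)},$$
with $\Lambda(z)=0$. Then $|\tilde R-R|\le\zeta$, $\|\zeta\|_{L^2}=\eta\sqrt d$ and $\|\bar R\|_{L^2}\le r+\eta\sqrt d$.

For fixed $c\ne z$, the variable $\Lambda(c)^2$ has the law of $m/\chi_m^2$. Since $4$ divides $m$,
$$\mathbb E\Lambda(c)^{m/2}=\frac{m^{m/4}}{(m-2)(m-4)\cdots(m/2)}\le2^{m/4}.$$
The measure $\Pi$ is fixed before the $u_j$ are drawn, and $\Pi^+\le e^{3m}\Pi$. Consequently $\mathbb E\Lambda(c_l)^{m/2}\le e^{3m}2^{m/4}$. As $m/2\ge2$, this gives $\|\Lambda(c_l)\|_{L^2}\le\sqrt2e^6$.

Let $N_l$ be the event that the round is not informative. On $N_l$ we have $R(c_l)\le t+\zeta\le2\bar R+\zeta$. By Cauchy–Schwarz,
$$\mathbb E\big[\|z-c_l\|\mathbf 1_{N_l}\big]\le\sqrt2e^6\big(2r+3\eta\sqrt d\big).$$
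Given steps 1–3, the mean of $\rho_l$ is at most $\sqrt3(\|z-c_l\|+2\eta\sqrt d)$. Hence
$$\mathbb E\big[m_{l+1}p_{l+1}\mathbf 1_{N_l}\big]\le\lambda\sqrt{m_{l+1}}\,\mathbb E[\rho_l\mathbf 1_{N_l}]\lesssim\lambda\sqrt{m_l}\big(r_l(z)+\eta\sqrt d\big).\tag{2.5}$$

Let $S'=\sum_{l<\ell}m_{l+1}\mathbf 1\{U\le p_{l+1}\}\mathbf 1_{N_l}$. Summing (2.5) and using $\sum_{l<\ell}\sqrt{m_l}\le4\sqrt d$ gives $\mathbb ES'\lesssim\lambda(J_{\pi_k}(z)+d\eta)$.

Let $S''$ be the sum of $m_l$ over the informative rounds of the actual run. Then $S\le4+S'+2S''$. The actual run has at most $S/4$ rounds, so $\Gamma\ge S''-(S/4)\log2$. These two inequalities give $S\le8+2S'+4\Gamma$, and (2.4) follows. ∎

## 2.3 General gradient-free oracle

Fix a point $y$ and $0<\eta\le\sigma/d$, and take the smoothing parameter $\mu=\eta/(L\sqrt d)$. Let $\tilde\nabla f_i(y)$ be the vector of forward differences of $f_i$ along the coordinate axes with step $\mu$, and let $\tilde\nabla f(y)$ be its average over $i$. Smoothness gives
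$$\|\tilde\nabla f_i(y)-\nabla f_i(y)\|\le\eta/2.\tag{2.6}$$
For a known vector $\bar g$, put $z=\tilde\nabla f_i(y)-\bar g$. The probe
$$a(u)=\frac{\|u\|}{\mu}\Big(f_i\big(y+\mu u/\|u\|\big)-f_i(y)\Big)-\langle\bar g,u\rangle$$
has error at most $(L\mu/2+\eta/2)\|u\|$, so it satisfies (2.1). Once $f_i(y)$ is known, each probe or coordinate read costs one evaluation. Algorithm 1 therefore costs at most $2S$ evaluations.

The batch oracle centres each sample at the running mean, and it tunes $\lambda$ from the observed costs.

**Algorithm 2** (batch of size $b$). Set $\bar S=8d$, $\Theta_1=\bar S$ and $\bar g_0=0$. For $j=1,\dots,b$:

1. Draw $i_j$ uniformly. Apply Algorithm 1 to $z_j=\tilde\nabla f_{i_j}(y)-\bar g_{j-1}$ with $\lambda=\sqrt{\Theta_j}/\sigma$. This gives $\hat z_j$, $S_j$ and new weights.
2. Set
$$g_j=\bar g_{j-1}+\hat z_j,\qquad\bar g_j=\frac1j\sum_{s\le j}g_s,\qquad\Theta_{j+1}=\Theta_j\frac{\bar S+S_j}{\bar S+\Theta_j}.$$

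Return $\bar g_b$ and the weights.

**Lemma 4.** *Algorithm 2 uses at most $16db$ evaluations and satisfies*
$$\|\mathbb E\bar g_b-\nabla f(y)\|\le\frac\eta2,\qquad\mathbb E\|\bar g_b-\mathbb E\bar g_b\|^2\le\frac{5\sigma^2}b.\tag{2.7}$$
*For every $k$, its expected number of evaluations is at most*
$$C\Big[d\log(2d)+(b-1)\Big(1+\frac{J_{\pi_k}(P_y)^2}{\sigma^2}\Big)\Big]+16\,\mathbb E\Gamma,\tag{2.8}$$
*where $\Gamma$ is the total gain of the batch.*

*Proof.* The number $\Theta_{j+1}$ is a convex combination of $\Theta_j$ and $S_j$, so it lies in $[1,\bar S]$. The update gives
$$\frac1{\Theta_j}-\frac1{\Theta_{j+1}}\ge\frac1{\bar S}\Big(\frac{S_j}{2\Theta_j}-1\Big),\qquad\log\frac{\Theta_{j+1}}{\Theta_j}\le\frac{S_j-\Theta_j/2}{\bar S}.$$
Summing from $\Theta_1=\bar S$, we get on every run
$$\sum_{s\le j}\frac{S_s}{\Theta_s}\le2j,\qquad\sum_{j\le b}\Theta_j\le2\sum_{j\le b}S_j+2\bar S\log\bar S.\tag{2.9}$$

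By Lemma 2, the vectors $g_j-\tilde\nabla f(y)$ are martingale differences. By Lemma 2 and (2.6), their second moments are at most $(\sigma+\eta/2)^2+\sigma^2\mathbb E[S_j/\Theta_j]$. The first part of (2.9) then gives
$$\mathbb E\|\bar g_j-\tilde\nabla f(y)\|^2\le5\sigma^2/j.\tag{2.10}$$
This proves (2.7). The bound $16db$ follows from $S_j\le8d$.

We turn to the expected cost, and write $\Gamma_j$ for the gain of call $j$. For the first call, $S_1\le8d$ and $4\Gamma_1\ge-S_1$, so $S_1\le16d+4\Gamma_1$. For $j\ge2$, (2.6) gives
$$\|z_j-\xi_{i_j}(y)\|\le\eta+\|\bar g_{j-1}-\tilde\nabla f(y)\|.$$
Put
$$A_j=1+\frac{J_{\pi_k}(P_y)+\sqrt d\,\|\bar g_{j-1}-\tilde\nabla f(y)\|}{\sigma}.$$
Lemma 3, Lemma 1(a) and $d\eta\le\sigma$ yield
$$\mathbb E[S_j-4\Gamma_j\mid\text{earlier calls}]\le8+C\sqrt{\Theta_j}A_j\le8+\frac{\Theta_j}4+C^2A_j^2.$$
Sum over $j$. By the second part of (2.9), the terms $\Theta_j/4$ contribute at most $\frac12\sum_jS_j+\frac12\bar S\log\bar S$. Therefore
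$$\mathbb E\sum_jS_j\le C\Big[d\log(2d)+\sum_{j=2}^b\mathbb EA_j^2\Big]+8\,\mathbb E\Gamma.$$
Finally, use (2.10) and $d\sum_{j<b}1/j\le d(1+\log d)+b-1$. Doubling the result gives (2.8). ∎

## 2.4 Proof for the strongly convex case under bounded variance

**Algorithm 3.** Let $q=1/(2\sqrt\kappa)$ and
$$\Delta_t=\Delta\Big(1-\frac q4\Big)^t,\qquad\beta_t=\frac{40q\sigma^2}{\alpha\Delta_t},\qquad b_t=\lceil\beta_t\rceil,\qquad\eta_t=\min\Big\{\frac\sigma d,\frac{\sqrt{\alpha\Delta_t}}2\Big\}.$$
Start from $v_0=x_0$ and from dictionary weights $\nu^0$. At step $t$, put $y_t=(x_t+qv_t)/(1+q)$. Let $\hat g_t$ be the output of Algorithm 2 at $y_t$ with parameters $b_t,\eta_t$ and the current weights. Update
$$x_{t+1}=y_t-\frac{\hat g_t}{2L},\qquad v_{t+1}=(1-q)v_t+qy_t-\frac{2q}\alpha\hat g_t.\tag{2.11}$$
Return $x_K$, where $K$ is the first index with $2\Delta_K\le\epsilon$.

The noise changes as the iterates move, and we account for this with a parameter $\vartheta$. In general we take $\vartheta=\kappa^2$. We may take $\vartheta=\kappa$ if every $f_i$ is convex, and $\vartheta=0$ if the $\xi_i(x)$ do not depend on $x$. The terms that are logarithmic in the accuracy are
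$$\mathcal R(\epsilon)=d\log(2d)\sqrt\kappa\log\frac{2\Delta}\epsilon+d\vartheta\log\Big(1+\frac{\sigma^2}{\vartheta\alpha\epsilon}\Big),\tag{2.12}$$
where the second term is zero if $\vartheta=0$.

**Theorem 5.** *Suppose that Assumption 1 holds and $0<\epsilon\le\Delta$. With any dictionary, Algorithm 3 satisfies $\mathbb Ef(x_K)-f^*\le\epsilon$. Its number $Q$ of function evaluations satisfies*
$$Q\lesssim d\sqrt\kappa\log\frac{2\Delta}\epsilon+\frac{d\sigma^2}{\alpha\epsilon}\tag{2.13}$$
*on every run, and*
$$\mathbb EQ\lesssim\inf_k\Big\{\frac{\sigma^2+J_{\pi_k}(P_*)^2}{\alpha\epsilon}+\log\frac1{\nu_k^0}\Big\}+\mathcal R(\epsilon).\tag{2.14}$$

*Proof.* Define $V_t=f(x_t)-f^*+\frac\alpha4\|v_t-x^*\|^2$. Strong convexity gives $V_0\le2\Delta$. Lemma 10 in Appendix A and (2.7) give
$$\mathbb EV_{t+1}\le\Big(1-\frac q2\Big)\mathbb EV_t+\frac{10q^2\sigma^2}{\alpha b_t}+\frac{q\eta_t^2}\alpha\le\Big(1-\frac q2\Big)\mathbb EV_t+\frac{q\Delta_t}2.$$
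By induction $\mathbb EV_t\le2\Delta_t$, which proves the accuracy claim.

Put $\gamma=1-q/4$. We have $K\le\lceil8\sqrt\kappa\log(2\Delta/\epsilon)\rceil$ and $\Delta_{K-1-s}>\epsilon\gamma^{-s}/2$ for $0\le s<K$. Hence
$$\sum_{t<K}\beta_t\le\frac{320\sigma^2}{\alpha\epsilon}.\tag{2.15}$$
Since $Q\le16d\sum_{t<K}(1+\beta_t)$, we obtain (2.13).

Now fix $k$ and let $D(y)=\mathbb E_i\|\xi_i(y)-\xi_i(x^*)\|^2$. By Lemma 1(a),
$$J_{\pi_k}(P_y)^2\le2J_{\pi_k}(P_*)^2+32\,d\,D(y).$$
Apply (2.8) conditionally at each step and sum. The gains telescope to at most $\log(1/\nu_k^0)$, because a weight never exceeds one. With $b_t-1\le\beta_t$ and (2.15), we get
$$\mathbb EQ\lesssim Kd\log(2d)+\frac{\sigma^2+J_{\pi_k}(P_*)^2}{\alpha\epsilon}+\log\frac1{\nu_k^0}+\frac d{\sigma^2}\sum_{t<K}\beta_t\,\mathbb ED(y_t).\tag{2.16}$$

It remains to bound the last sum, which vanishes if $\vartheta=0$. Assumption 1 gives $D(y)\le4\sigma^2$. We also have
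$$D(y)\le\mathbb E_i\|\nabla f_i(y)-\nabla f_i(x^*)\|^2\le L^2\|y-x^*\|^2.$$
For convex components, the middle expression is at most $2L(f(y)-f^*)$ (Johnson and Zhang (2013)). In both cases Lemma 10 gives $D(y_t)\le8\vartheta\alpha V_t$. With $M=\sigma^2/(2\vartheta\alpha\epsilon)$, it follows that
$$\frac1{\sigma^2}\sum_{t<K}\beta_t\,\mathbb ED(y_t)\le\sum_{t<K}\min\{4\beta_t,640q\vartheta\}\le640q\vartheta\sum_{s\ge0}\min\{1,M\gamma^s\}.$$
For $a\ge0$, concavity of the logarithm gives
$$\min\{1,a\}\le\frac{2a}{1+a}\le\frac8q\big[\log(1+a)-\log(1+\gamma a)\big].$$
The series therefore telescopes, and the last term of (2.16) is at most $5120\,d\vartheta\log(1+M)$. This proves (2.14). ∎

A dictionary that covers the possible noise laws turns (2.14) into a bound in terms of the width. The algorithm does not need to know $w(P_*)$.

**Corollary 6.** *In the setting of Theorem 5, let $\mathcal P$ be a known class of laws with second moment at most $\sigma^2$ that contains $P_*$. Suppose that $\mathcal P$ contains a $W_1$-net of radius $\sigma/\sqrt d$ with $e^H$ elements. With this net as the dictionary and uniform weights,*
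$$\mathbb EQ\lesssim\frac{\sigma^2+w(P_*)^2}{\alpha\epsilon}+H+\mathcal R(\epsilon).\tag{2.17}$$
*With no information beyond Assumption 1, one can take $H\le e^{Cd\log(2d)}$.*

*Proof.* For (2.17), apply Lemma 1(c) to the element of the net closest to $P_*$.

For the last claim, take all laws with second moment at most $\sigma^2$, and scale so that $\sigma=1$. Move the mass outside $B(0,6\sqrt d)$ to the origin. Round to a $1/(6\sqrt d)$-net of this ball with $N\le(108d)^d$ points. Then round the probabilities to multiples of $1/(72dN)$, keeping their sum equal to one. Each operation costs at most $1/(6\sqrt d)$ in $W_1$.

This covers the class by at most $(72dN+1)^N$ balls of radius $1/(2\sqrt d)$. Choosing one member of the class from each ball that meets it gives the required net. ∎

Theorem 5 does not require any model to be close to $P_*$. The next result uses this freedom to obtain a polynomial learning cost.

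**Corollary 7.** *In the setting of Theorem 5, suppose that all $\nabla f_i(x^*)$ are $s$-sparse in one orthonormal basis, where $s\ge1$ is known and the basis is unknown. There is a dictionary, depending only on $d,s,\sigma$, for which*
$$\mathbb EQ\lesssim\frac{s\log(2d)\,\sigma^2}{\alpha\epsilon}+d^2\log(2d)+\mathcal R(\epsilon).$$

*Proof.* The $s$-sparse vectors in $B(0,\sigma\sqrt d)$ have a $\sigma/\sqrt d$-net with at most $d^s(1+2d)^s$ points. Let $\pi$ put mass $1/2$ at the origin and spread the rest uniformly over this net. Then $r_l(z)\le\|z\|$ for all $z$ and $l$.

If $z$ is $s$-sparse and $\|z\|\le\sigma\sqrt d$, then $r_l(z)\le\sigma/\sqrt d$ once $m_l\ge Cs\log(2d)$. So $J_\pi(z)\lesssim\|z\|\sqrt{s\log(2d)}+\sigma$. If $\|z\|>\sigma\sqrt d$, then $J_\pi(z)\le4\sqrt d\|z\|\le4\|z\|^2/\sigma$.

The orthogonal group has a $1/\sqrt d$-net in operator norm with at most $(1+2\sqrt d)^{d^2}$ elements. Use the corresponding rotations of $\pi$ with uniform weights. Since $\xi_i(x^*)=\nabla f_i(x^*)$, the bounds above and Lemma 1(a) show that one of these models has $J_{\pi_k}(P_*)\lesssim\sigma\sqrt{s\log(2d)}$. Now apply (2.14). ∎

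**Remark 8.** Let $f_i(x)=f(x)+\langle z_i,x\rangle$, where the $z_i$ are the $n=2d(d-1)$ vectors $\sigma(\pm o_a\pm o_b)/\sqrt2$, $a<b$, for an unknown orthonormal basis $(o_a)$. This noise has covariance $\sigma^2I/d$. Take $\kappa=\mathcal O(1)$, $\sigma^2/(\alpha\epsilon)=d^2$ and $\Delta/\epsilon$ polynomial in $d$. The accelerated stochastic bound and the finite-sum bounds of Section 2.1 are all at least of order $d^3$. Corollary 7 gives $\mathcal O(d^2\log d)$.

# Chapter 3. A Lower Bound near a Given Noise Law

Let $P$ be a centred, finitely supported law with variance at most $\sigma^2/4$, and fix $\alpha,\Delta>0$. Let $\mathcal C_n$ consist of the problems (1.1) with $x_0=0$ and
$$f_i(x)=\frac\alpha2\|x\|^2+\langle z_i,x\rangle,\qquad f(0)-f^*\le\Delta,\qquad W_2(P_*,P)\le\frac{\sigma}{2\sqrt d}.$$
These problems satisfy Assumption 1 with $L=\alpha$. Consider all randomised algorithms that achieve $\mathbb Ef(\hat x)-f^*\le\epsilon$ throughout $\mathcal C_n$. They may know $P$. Let $Q_n(\epsilon)$ be the infimum of their worst-case expected numbers of evaluations.

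**Theorem 9.** *For every such $P$,*
$$\liminf_{\epsilon\to0}\liminf_{n\to\infty}\alpha\epsilon\,Q_n(\epsilon)\ge\frac{w(P)^2}{2\log(1+16d^2)},\qquad\limsup_{\epsilon\to0}\limsup_{n\to\infty}\alpha\epsilon\,Q_n(\epsilon)\lesssim\sigma^2+w(P)^2.$$

The limit in $n$ has to come first, since $n(d+1)$ evaluations solve any of these problems exactly.

*Proof.* For the upper bound, use Theorem 5 with the single model $P$ and $\vartheta=0$. Lemma 1(a) and (b) give $J_P(P_*)\le21w(P)+2\sigma$. We prove the lower bound in four steps.

*Step 1: a random instance.* Take a coupling $(X,G)$ that attains $w(P)$, and let $\mathsf K(\cdot\mid g)$ be the law of $X$ given $G=g$. Put $\tau=\sigma/(4d)$. Draw $\theta$ from a $C^1$ density $\varrho$ supported in $[-h,h]^d$ with $I_h=\mathbb E\|\nabla\log\varrho(\theta)\|^2<\infty$. A product of squared cosines has these properties. Independently for each $i$, draw
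$$G_i,G_i'\sim\mathcal N(0,I),\qquad X_i\sim\mathsf K(\cdot\mid G_i+\theta),\qquad z_i=X_i+\tau G_i',$$
with $G_i'$ independent of $(G_i,X_i)$.

The mean $\psi(\theta)=\mathbb E_\theta X_1$ is the Gaussian convolution of a bounded function. So it is smooth, with $\psi(0)=0$ and $\operatorname{div}\psi(0)=\mathbb E\langle X,G\rangle=w(P)$. Hence $w_h=\mathbb E\operatorname{div}\psi(\theta)$ tends to $w(P)$ as $h\to0$.

The law of $X_1$ lives on the support of $P$ and depends continuously on $\theta$. For small $h$ and all $\theta\in[-h,h]^d$, we therefore have $\mathbb E_\theta\|X_1\|^2\le\sigma^2$ and $\|\psi(\theta)\|^2\le\alpha\Delta$, and the centred law of $z_1$ is within $\sigma/(3\sqrt d)$ of $P$ in $W_2$. Empirical measures converge in $W_2$ almost surely. So the instance belongs to $\mathcal C_n$ with probability $1-o(1)$ as $n\to\infty$.

*Step 2: reduction to estimating a mean.* Fix $\epsilon$ and a finite $\bar Q>\liminf_nQ_n(\epsilon)$. Along a subsequence of $n$ there are valid algorithms with expected cost at most $\bar Q$. Stop such an algorithm if it asks for more than $T_0$ evaluations. Let $\hat\psi$ be the projection of $-\alpha\hat x$ onto the convex hull of the support of $P$, or $0$ if the algorithm was stopped. This hull contains $\psi(\theta)$. Let $D_P$ be its diameter.

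With $\bar z=\frac1n\sum_iz_i$, we have $f(x)-f^*=\|\alpha x+\bar z\|^2/(2\alpha)$ and $\mathbb E\|\bar z-\psi(\theta)\|^2=o(1)$. Together with Markov's inequality for the cost, this gives
$$\|\hat\psi-\psi(\theta)\|_{L^2}\le\sqrt{2\alpha\epsilon}+D_P\sqrt{\bar Q/T_0}+o(1).\tag{3.1}$$

Each evaluation reveals one linear measurement of one $z_i$. We drop redundant measurements and apply Gram–Schmidt. Measurement $t$ is then $a_t=\langle u_t,z_{i_t}\rangle$, where $u_t$ is a unit vector orthogonal to the earlier directions for the same index. The number $T\le T_0$ of measurements satisfies $\mathbb ET\le\bar Q+o(1)$.

*Step 3: the information in the transcript.* Fix $\theta$. Let $\mathcal F_t$ be the transcript after $t$ measurements, including the random seed. Given all $(G_i,X_i)$ and the past, $a_t$ has law $\mathcal N(\langle u_t,X_{i_t}\rangle,\tau^2)$.

Mutual information is at most the mean relative entropy to any fixed reference law. We take as reference the transcript produced by independent $\mathcal N(0,\sigma^2+\tau^2)$ answers. The chain rule gives
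$$I(X_1,\dots,X_n;\mathcal F_T)\le\frac12\,\mathbb E_\theta\sum_{t\le T}\Big[\log\Big(1+\frac{\sigma^2}{\tau^2}\Big)+\frac{\langle u_t,X_{i_t}\rangle^2-\sigma^2}{\sigma^2+\tau^2}\Big].$$
By Bessel's inequality, $\sum_t\langle u_t,X_{i_t}\rangle^2$ is at most the sum of $\|X_i\|^2$ over the queried indices. Each $X_i$ is independent of the past when it is first queried, so this sum has mean at most $\sigma^2\mathbb E_\theta T$. The mutual information is therefore at most $\frac12\log(1+16d^2)\,\mathbb E_\theta T$.

The likelihood of the transcript factorises over $i$. Hence the martingale $M_{i,t}=\mathbb E_\theta[G_i\mid\mathcal F_t]$ changes only when index $i$ is queried, and the martingales of different indices are orthogonal. A law with mean $a$ has relative entropy at least $\|a\|^2/2$ with respect to the standard Gaussian. We apply this to the posterior of $(G_1,\dots,G_n)$ and then use data processing. For $M=\sum_iM_{i,T}$ we obtain
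$$\mathbb E_\theta\|M\|^2=\sum_i\mathbb E_\theta\|M_{i,T}\|^2\le2I(G_1,\dots,G_n;\mathcal F_T)\le\log(1+16d^2)\,\mathbb E_\theta T.\tag{3.2}$$

*Step 4: integration by parts.* Let $\phi(\theta)=\mathbb E_\theta\hat\psi$. The estimator is bounded, and its law depends on $\theta$ only through the vectors $G_i+\theta$. Differentiating their Gaussian density gives
$$\operatorname{div}\phi(\theta)=\mathbb E_\theta\Big\langle\hat\psi,\sum_iG_i\Big\rangle=\mathbb E_\theta\langle\hat\psi-\psi(\theta),M\rangle.$$
Integrating $\operatorname{div}(\psi-\phi)$ by parts against $\varrho$ yields
$$w_h=\mathbb E\big\langle\hat\psi-\psi(\theta),\,M+\nabla\log\varrho(\theta)\big\rangle.$$
Apply Cauchy–Schwarz with (3.1) and (3.2). Letting $n\to\infty$ and then $T_0\to\infty$, we get
$$w_h\le\sqrt{2\alpha\epsilon}\Big(\sqrt{\bar Q\log(1+16d^2)}+\sqrt{I_h}\Big).$$
Let $\bar Q$ decrease to $\liminf_nQ_n(\epsilon)$, then let $\epsilon\to0$, and finally let $h\to0$. ∎

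# Conclusion and future work

For smooth and strongly convex finite sums with bounded variance, we replaced the leading cost $d\sigma^2/(\alpha\epsilon)$ by an expected cost of order $(\sigma^2+w(P_*)^2)/(\alpha\epsilon)$. The price is a one-time learning cost and terms logarithmic in the accuracy. In the limit of Theorem 9, the width term is optimal up to $\mathcal O(\log2d)$ near every finitely supported noise law.

Three questions remain open here. Algorithm 1 integrates over the whole dictionary, and it would be useful to know for which dictionaries it can be run efficiently. We have not shown that the learning cost or the term in $\vartheta$ is optimal. Finally, the lower bound leaves a logarithmic gap.

# Appendix A. Useful lemmas

*Proof of Lemma 1.* (a) Each $r_l$ is $1$-Lipschitz, and $\sum_{l<\ell}\sqrt{m_l}\le\sqrt d/(1-2^{-1/2})\le4\sqrt d$.

(b) Let $X\sim\pi$ and $G\sim\mathcal N(0,I)$ be independent. For $s\ge0$, put $Y_s=sX+G$ and $e(s)=\mathbb E\|X-\mathbb E[X\mid Y_s]\|^2$. Let $\Phi(s)$ be the supremum of $\mathbb E\langle X',Y_s\rangle$ over all $X'\sim\pi$ coupled with $(X,G)$. It is convex and Lipschitz, with $\Phi(0)=w(\pi)$ and $\Phi(s)\ge s\,\mathbb E\|X\|^2$.

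For each $s$ an optimal coupling of $X'$ and $Y_s$ exists, and we may take $X'$ conditionally independent of $X$ given $Y_s$. Then $\mathbb E\langle X',X\rangle$ is a subgradient of $\Phi$ at $s$, and
$$\mathbb E\langle X',X\rangle=\mathbb E\|X\|^2-\tfrac12\mathbb E\|X-X'\|^2\le\mathbb E\|X\|^2-\tfrac12e(s).$$
Integrating and using the lower bound on $\Phi$ gives
$$\int_0^\infty e(s)\,ds\le2w(\pi).\tag{A.1}$$

For inputs with finite second moment, the identity of Guo et al. (2005) states that $I(X;Y_s)=\int_0^su\,e(u)\,du$. Let $X''$ be a fresh sample from the posterior of $X$ given $Y_s$. Then $X''\sim\pi$, $\mathbb E\|X-X''\|^2=2e(s)$ and $I(X;X'')\le I(X;Y_s)$. Define
$$F(x,s)=-\log\int e^{-s^2\|x-c\|^2}\pi(dc).$$
The Gibbs variational inequality, applied to the law of $X''$ given $X$, gives $\mathbb EF(X,s)\le2s^2e(s)+I(X;Y_s)$. By Tonelli's theorem and (A.1),
$$\mathbb E\int_0^\infty\frac{F(X,s)}{s^2}\,ds\le3\int_0^\infty e(s)\,ds\le6w(\pi).\tag{A.2}$$

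Fix $x$. Let $A_s$ be the set of $r>0$ such that $r<r_l(x)$ and $m_l/2<s^2r^2\le m_l$ for some $l<\ell$. This $l$ is unique. For $r\in A_s$,
$$e^{-F(x,s)}\le\pi(B(x,r))+e^{-s^2r^2}\le2e^{-s^2r^2}.$$
Since $s^2r^2>2$, we get $F(x,s)\ge s^2r^2/2$. Taking the supremum over $r\in A_s$ shows that $F(x,s)/s^2\ge\int_{A_s}r\,dr$.

For fixed $l$ and $r<r_l(x)$, the admissible $s$ form an interval of length $(1-2^{-1/2})\sqrt{m_l}/r$. Therefore
$$\int_0^\infty\frac{F(x,s)}{s^2}\,ds\ge(1-2^{-1/2})J_\pi(x).$$
Together with (A.2), this proves (b).

(c) Take any coupling of $X'\sim\pi$ and $G$, and add $X\sim P$ with $\mathbb E\|X-X'\|=W_1(P,\pi)$. The Gaussian Poincaré inequality gives $\mathbb E(\|G\|-\sqrt d)_+^2\le1$. Hence
$$\mathbb E\langle X',G\rangle\le w(P)+\mathbb E\big[\|X-X'\|\,\|G\|\big]\le w(P)+\sqrt d\,W_1(P,\pi)+2\sigma.$$
The right side thus bounds $w(\pi)$. By (a), $J_\pi(P)\le J_\pi(\pi)+4\sqrt d\,W_1(P,\pi)$, and (b) completes the proof. ∎

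**Lemma 10.** *In the update (2.11), let $\delta_t=\hat g_t-\nabla f(y_t)$ and $V_t=f(x_t)-f^*+\frac\alpha4\|v_t-x^*\|^2$. Let $\mathbb E_t$ denote expectation given the history before step $t$. Then*
$$\mathbb E_tV_{t+1}\le\Big(1-\frac q2\Big)V_t+\frac{2q^2}\alpha\mathbb E_t\|\delta_t\|^2+\frac{2q}\alpha\|\mathbb E_t\delta_t\|^2.\tag{A.3}$$
*Moreover, $\|y_t-x^*\|^2\le4V_t/\alpha$ and $f(y_t)-f^*\le4V_t$.*

*Proof.* We drop the index $t$ and put $\bar v=(1-q)v+qy$. Note that $q^2/\alpha=1/(4L)$. Smoothness and Young's inequality give
$$f(x_+)\le f(y)-\frac{\|\hat g\|^2}{4L}+\frac{\|\delta\|^2}{2L}.$$
Expanding the square gives
$$\frac\alpha4\|v_+-x^*\|^2=\frac\alpha4\|\bar v-x^*\|^2-q\langle\hat g,\bar v-x^*\rangle+\frac{\|\hat g\|^2}{4L}.$$
Since $q(\bar v-x^*)=q(y-x^*)+(1-q)(y-x)$, strong convexity yields
$$-q\langle\nabla f(y),\bar v-x^*\rangle\le qf^*+(1-q)f(x)-f(y)-\frac{q\alpha}2\|y-x^*\|^2.$$
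The bias satisfies
$$-q\langle\mathbb E_t\delta,\bar v-x^*\rangle\le\frac{q\alpha}8\|\bar v-x^*\|^2+\frac{2q}\alpha\|\mathbb E_t\delta\|^2.$$
By convexity of the squared norm,
$$\frac\alpha4\Big(1+\frac q2\Big)\|\bar v-x^*\|^2\le\frac\alpha4\Big(1-\frac q2\Big)\|v-x^*\|^2+\frac{q\alpha}2\|y-x^*\|^2.$$
Adding these five relations proves (A.3).

The point $y$ is a convex combination of $x$ and $v$, so $\|y-x^*\|^2\le4V/\alpha$. Also $\|y-x\|^2\le q^2\|v-x\|^2\le8q^2V/\alpha=2V/L$. Smoothness and $\|\nabla f(x)\|^2\le2L(f(x)-f^*)$ then give
$$f(y)-f^*\le2(f(x)-f^*)+L\|y-x\|^2\le4V.\qquad∎$$
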